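# A PATHWISE PROOF OF CONVERGENCE FOR JUMP DIFFUSION OVER FEATURE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadat's algorithm builds and weights features for a classifier by running a noisy projected gradient scheme on a simplex and changing simplex through Metropolis–Hastings jumps. We give a short, self-contained proof of its convergence theorem: the iterates converge in law to the Gibbs measure, and the interpolated paths, with their reflection terms, converge to the stationary reflected jump diffusion. One deterministic stability lemma constructs the limit, identifies its invariant measure, and compares it with the algorithm. No martingale problem, recurrence theory, or tightness in path space is used. The step sizes need only tend to zero and have an infinite sum.

**Key words.** jump diffusion, stochastic approximation, Skorokhod map, projected Langevin algorithm, feature selection

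**AMS subject classifications.** 60H10, 60J76, 62L20

## 1. Introduction.

This paper concerns the asymptotic behavior of a feature construction algorithm due to Gadat [5], which extends the feature weighting method of Gadat and Younes [6]. Its state is a set $F$ of composed features together with a probability $P$ on $F$. The probability follows a noisy gradient descent on the classification error. At the rings of a Poisson clock, features are merged, split, removed, or restored, in the manner of the jump diffusions of Grenander and Miller [8]. The main result of [5], Theorem 7.2, says that the state converges in law to a Gibbs measure and that the interpolated trajectories converge to a stationary reflected process. We prove it as Theorem 6.1 below.

The original proof follows the weak convergence method of Kushner and Yin [9]. It builds the limit from the theory of the Skorokhod map [3] and imports recurrence results for reflected diffusions. It identifies the invariant measure through Echeverría's theorem and a martingale problem [4]. It then checks tightness for four sequences of processes and appeals to [9] to identify their limit. We know of no other proof of the theorem.

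Without jumps, such schemes are now called projected Langevin algorithms. Bubeck, Eldan, and Lehec [2] treat convex potentials. Lamperski [10] treats nonconvex ones, using a reflection coupling, an approximation of the domain, and several intermediate processes. Polyhedra are considered in [16], and smooth nonconvex domains in [13]. These results do not give the theorem of [5], even for a fixed $F$. For example, [10, 13] require an unbiased gradient estimator with uniformly sub-Gaussian or bounded error. The estimator of [5] is in general biased on the boundary of the simplex and has unbounded variance near it.

Our proof rests on the fact that the solution of the reflected equation is a Lipschitz function of its input (Lemma 4.2). Three families of paths solve that equation *exactly* for a slightly perturbed input. The Euler scheme gives existence, a penalized diffusion gives the invariant measure, and the algorithm itself gives convergence on finite time intervals. Two probabilistic estimates complete the argument. A Harnack inequality yields both ergodicity and the regularity needed at jump times. A telescoping sum for $|P|^2$ shows that the algorithm is rarely near the boundary. The only outside tools are Gronwall's lemma, Doob's inequality, Girsanov's theorem, Skorokhod's representation theorem, and the invariance of the Gibbs law for an unconstrained Langevin equation.

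Several of the ideas are borrowed. The Lipschitz property is a special case of the work of Dupuis and Ishii [3], and our proof is their invariant set argument with an explicit set. Reading a projected scheme as a solution of a Skorokhod problem is standard [2, 10]. Penalization is classical [12]; see [11] for its use with Gibbs measures. The coupling behind the Harnack inequality comes from [1, 15]. Bounding a reflection term through a squared norm appears in [2], and the final step, looking back by a long fixed time, is that of [5]. What we add is the boundary estimate for the gradient estimator (Lemma 6.2) and the reduction of the whole theorem to these few steps.

Section 2 fixes the notation and section 3 describes the jumps. Section 4 constructs the limit process and section 5 proves its ergodicity. Section 6 states and proves the convergence theorem.

## 2. Notation and settings.

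**2.1. Weighted forests.** Let $\mathbf F^\sharp$ be a set of binary trees containing the set $\mathcal F_0$ of elementary features. Each of its other members is a composition $\mathcal A_1::\mathcal A_2$ of two distinct members, its children. We take $\mathbf F^\sharp$ finite, as required by the compactness of the state space used in [5, section 6.3]. A *forest* is a nonempty subset of $\mathbf F^\sharp$, and $\mathfrak F$ is the set of forests.

For a forest $F$ with $d$ trees, let $\mathcal S_F\subset\mathbb R^F\subset\mathbb R^{\mathbf F^\sharp}$ be the simplex of probabilities on $F$. Let $\mathcal H_F$ be its affine hull and put $H_F=\{v\in\mathbb R^F:\sum_iv_i=0\}$. We write $\Sigma^F$ for the orthogonal projection onto $H_F$, and $\pi_F$ for the nearest point projection onto $\mathcal S_F$, which is 1-Lipschitz. The index $F$ is dropped when the forest is fixed. The state space $\mathcal X$ is the disjoint union of the $\mathcal S_F$. It is compact, and its points are written $x=(F,P)$.

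**2.2. Energy and Gibbs measure.** Let $g(\omega)\in[0,1]$ be the classification error obtained with a $k$-tuple $\omega$ of features. Put

$$\mathcal E_{err}(P)=\sum_{\omega\in F^k}g(\omega)P_{\omega_1}\cdots P_{\omega_k},\qquad \mathcal E(F,P)=\mathcal E_{err}(P)+\mathcal E_{struct}(F),$$

where $\mathcal E_{struct}$ may be any real function on $\mathfrak F$. The drift is $b(F,P)=b_F(P)=-\Sigma^F\nabla\mathcal E_{err}(P)$. Given a noise level $\sigma>0$, put $\beta=2/\sigma^2$ and define the probability

$$\mu(F,dP)\propto e^{-\beta\mathcal E(F,P)}\,dP.$$

Here $dP$ is Lebesgue measure in $d-1$ of the coordinates; any other normalization can be absorbed into $\mathcal E_{struct}$. The measure (10) of [5] is the case $\beta=1$, which corresponds to $\sigma^2=2$. We write $\mu_F$ for $\mu$ conditioned on $\mathcal S_F$.

**2.3. Directions of reflection.** The inward normal cone at $p\in\mathcal S$ is

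$$\begin{aligned}\mathcal N(p)&=\{v\in H:\langle v,q-p\rangle\ge0\text{ for all }q\in\mathcal S\}\\&=\{v\in H: v_i=\min\nolimits_jv_j\text{ whenever }p_i>0\}.\end{aligned}\tag{1}$$

Both lines say that $p$ minimizes $\langle v,\cdot\rangle$ over $\mathcal S$. For $v\in\mathcal H$ we have $\pi v-v\in\mathcal N(\pi v)$.

Write $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Since the coordinates of $v\in H$ sum to zero,

$$\max_iv_i\ge\frac{\operatorname{osc}v}{d},\qquad \min_iv_i\le-\frac{\operatorname{osc}v}{d},\qquad \max_i|v_i|\le\operatorname{osc}v.\tag{2}$$

Throughout, $|\cdot|$ is the Euclidean norm and $\|w\|_T=\sup_{t\le T}|w(t)|$. The positive constants $c$ and $K$ depend only on the model, and $K_T$ also depends on $T$. They may change from line to line.

## 3. Jumps.

**3.1. Transitions between forests.** We recall the moves of [5, section 4.2] in Green's parametrization [7]. A *budding* adds to $F$ a tree $\mathcal A_1::\mathcal A_2\in\mathbf F^\sharp\setminus F$ whose children are in $F$, and may suppress either or both children. A *cut* removes a composed tree and creates those of its children that are missing. A *rebirth* adds a missing elementary tree, and a *suppression* undoes a rebirth. Suppressing a composed tree has no inverse move, so the Hastings rule always rejects it.

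The weights change as follows, where $u,u',u_1,u_2$ are independent and uniform on $(0,1)$.

| Move | Change of weights | Inverse move | Jacobian |
|---|---|---|---|
| Budding without suppression | $(p_1,p_2)\mapsto s\big((1-u_1)(1-u_2),(1-u_1)u_2,u_1\big)$, with $s=p_1+p_2$ | Cut without creation, giving $s(1-u',u')$ | $s(1-u_1)$ |
| Cut with one creation | The new tree takes the weight of its parent | Budding with one suppression | $1$ |
| Cut with two creations | $s\mapsto(su,s(1-u))$ | Budding with two suppressions | $s$ |
| Rebirth | $P\mapsto((1-u)P,u)$ | Suppression | $(1-u)^{d-1}$ |

Now let $u$ and $u'$ denote the vectors, possibly empty, of uniform variables used by a move from $F$ to $F'$ and by its inverse. For interior $P$ and $P'$, the correspondence $(P,u)\mapsto(P',u')$ is a diffeomorphism with the Jacobian shown.

An available move is selected with probability $q(P)$, and its inverse with probability $q'(P')$. In [5] the trees may be chosen uniformly or according to their weights. We allow any Borel selection probabilities that are positive and continuous almost everywhere. The move is accepted with the Hastings probability $\min(1,h'/h)$, where

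$$h=e^{-\beta\mathcal E(F,P)}q(P),\qquad h'=e^{-\beta\mathcal E(F',P')}q'(P')\left|\det\frac{\partial(P',u')}{\partial(P,u)}\right|.$$

On the boundaries of the simplices any measurable convention may be used. A jump thus has the form $x\mapsto J(x,U)$, where the *mark* $U$ collects the independent uniform variables used for selection, proposal, and acceptance. Let $Q(x,\cdot)$ be the law of $J(x,U)$.

**3.2. Properties of the transitions.**

PROPOSITION 3.1. *The jumps satisfy the following.*

(J1) $\mu Q=\mu$.

(J2) *For almost every $(x,U)$, with $x$ of law $\mu$ and independent of $U$, the map $J(\cdot,U)$ is continuous at $x$.*

(J3) *The graph on $\mathfrak F$ with an edge $F\to F'$ whenever $\mu_FQ(\mathcal S_{F'})>0$ is strongly connected.*

*Proof.* Under $\mu$, the accepted flow of a move is proportional to $\min(h,h')\,dP\,du$. Changing variables turns this into the accepted flow of the inverse move. Hence $\mu(dx)Q(x,dx')$ is symmetric, which gives (J1).

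Diffeomorphisms preserve null sets. So for almost every $(x,U)$, the point $x$ is interior, the selection and acceptance thresholds are continuous at $x$, and no threshold equals the uniform variable compared with it. Both decisions are then constant near $x$, which gives (J2).

Since $h,h'>0$ almost everywhere, each move gives an edge in both directions. Cuts lower the total number of nodes, so they lead from any forest to a subset of $\mathcal F_0$. Rebirths then lead to $\mathcal F_0$, which gives (J3). ∎

Nothing else about the jumps will be used. The three properties also hold when $\mathfrak F$ is reduced to one forest and $J(x,U)=x$. Everything below therefore covers the algorithm without jumps as well.

## 4. Existence and stability of the process.

**4.1. The reflected equation.** Fix a forest. In this subsection, $b:[0,T]\times\mathcal S\to H$ is any continuous function that is Lipschitz in its second variable, uniformly in time, and constants may depend on it.

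DEFINITION 4.1 (solution for an input). *Let $w:[0,T]\to\mathcal H$ be càdlàg with $w(0)\in\mathcal S$. A solution for the input $w$ is a càdlàg pair $(p,z)$ with values in $\mathcal S\times H$ such that $z(0)=0$, $z$ has bounded variation,*

$$p(t)=w(t)+\int_0^tb(s,p(s))\,ds+z(t),$$

*and $dz=n\,d|z|$ with $n(t)\in\mathcal N(p(t))$.*

By (1), the last condition is equivalent to

$$d(z_i-z_j)\le0\quad\text{on }\{t:p_i(t)>0\},\qquad\text{for all }i,j.\tag{3}$$

LEMMA 4.2 (stability). *Solutions for two inputs $w,w'$ satisfy*

$$\|p-p'\|_T+\|z-z'\|_T\le K_T\|w-w'\|_T.\tag{4}$$

*Every continuous input has a unique solution, and this solution is continuous.*

*Proof.* First let $b=0$. Put $\varepsilon=\|w-w'\|_T$ and $D=z-z'$. By (2), it suffices to show that $\operatorname{osc}D\le d\varepsilon$. If this fails, there is $a>d\varepsilon$ for which $\{t:\operatorname{osc}D(t)>a\}$ is nonempty. Its infimum $s$ satisfies $\operatorname{osc}D(s-)\le a\le\operatorname{osc}D(s)$.

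Take any pair $(i,j)$ with $D_i(s)-D_j(s)=\operatorname{osc}D(s)$. By (2), $D_i(s)>\varepsilon$ and $D_j(s)<-\varepsilon$. Since $p-p'=w-w'+D$, we get $p_i>0$ and $p'_j>0$ at time $s$, hence on a right neighborhood of $s$. There (3) gives

$$d(D_i-D_j)=d(z_i-z_j)+d(z'_j-z'_i)\le0,$$

including the atom at $s$. So $D_i-D_j\le a$ on that neighborhood. In particular $\operatorname{osc}D(s)=a$, and the differences for all remaining pairs are below $a$ at $s$ and just after. This contradicts the definition of $s$.

For general $b$, apply this case on $[0,t]$ with the drift integrals included in the inputs. Gronwall's lemma gives (4), and uniqueness follows.

For existence, let $t_l=lh$ with $h>0$. Define a step function by $p^h(0)=w(0)$ and

$$p^h(t_{l+1})=\pi\Big(p^h(t_l)+w(t_{l+1})-w(t_l)+\int_{t_l}^{t_{l+1}}b(s,p^h(t_l))\,ds\Big).$$

Let $z^h$ accumulate the corrections made by $\pi$. Then $(p^h,z^h)$ is a solution for the input equal to $w(t_l)-\int_{t_l}^tb(s,p^h(s))\,ds$ on $[t_l,t_{l+1})$. These inputs tend uniformly to $w$ as $h\to0$. By (4), $(p^h,z^h)$ has a uniform limit $(p,z)$. The limit satisfies the integral equation, and it is continuous because the jumps of $p^h$ tend uniformly to zero.

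On a compact interval where $p_i>0$, we have $p_i^h>0$ for small $h$, so every $z_i-z_j$ is nonincreasing there. Finitely many such intervals cover $[0,T]$, and $\sum_jz_j=0$. Hence $z$ has bounded variation and satisfies (3). ∎

The construction also shows that the solution is a measurable, nonanticipating function of the input and the drift.

**4.2. The complete process.** Let $W$ be a standard Brownian motion in $\mathbb R^{\mathbf F^\sharp}$. Let $\nu_1<\nu_2<\cdots$ be the rings of a Poisson clock of rate $\lambda>0$, put $\nu_0=0$, and let $U_1,U_2,\dots$ be marks. These objects and the initial state are independent.

Define $X_t=(\mathcal F_t,\mathbb P_t)$ and a continuous process $Z_t$, with $Z_0=0$, as follows. Between rings the forest is a constant $F$, and

$$d\mathbb P_t=b_F(\mathbb P_t)\,dt+\sigma\Sigma^FdW_t+dZ_t\tag{5}$$

holds in the sense of Definition 4.1. At a ring, $X_{\nu_j}=J(X_{\nu_j-},U_j)$. By Lemma 4.2 this determines $(X,Z)$ path by path, and $X$ is a Markov process. It is the reflected jump diffusion of [5]. We write $G_t$ for its transition kernel and $R_t$ for that of (5) alone.

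## 5. Dynamical properties.

In the next two subsections $F$ is fixed, $b=b_F$, and $B=\Sigma^FW$, which is a standard Brownian motion in $H$.

**5.1. Invariant measure between jumps.** We use the following classical fact. If a function $V$ on a Euclidean space has a Lipschitz gradient and $e^{-\beta V}$ is integrable, then the law with density proportional to $e^{-\beta V}$ is invariant for $d\xi=-\nabla V(\xi)\,dt+\sigma\,dB$. For smooth $V$, see [14, Theorem 2.1]. The general case follows by convolution with a symmetric mollifier, which approximates both $V$ and $\nabla V$ uniformly.

PROPOSITION 5.1. *For all $t\ge0$, $\mu_FR_t=\mu_F$.*

*Proof.* Choose $V\in C_c^\infty(\mathcal H)$ equal to $\mathcal E_{err}$ near $\mathcal S$, and extend $b$ as $-\nabla V$. The potential $V+\frac r2\operatorname{dist}(\cdot,\mathcal S)^2$ gives the equation

$$d\xi=b(\xi)\,dt+r(\pi\xi-\xi)\,dt+\sigma\,dB.$$

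Its Gibbs law $\mu^r$ is invariant. By dominated convergence, $\mu^r\to\mu_F$ in total variation as $r\to\infty$.

Start $\xi$ at $p\in\mathcal S$. Variation of constants gives

$$\xi_t=\Big[e^{-rt}p+\int_0^tre^{-r(t-s)}\pi\xi_s\,ds\Big]+\int_0^te^{-r(t-s)}\big(b(\xi_s)\,ds+\sigma\,dB_s\big).$$

The bracket is an average of points of $\mathcal S$, so it lies in $\mathcal S$. Integrating by parts, with $B_s=0$ for $s<0$, we obtain

$$|\xi_t-\pi\xi_t|\le\frac{\sup|b|}r+\sigma\int_0^\infty e^{-v}|B_t-B_{t-v/r}|\,dv.$$

This tends to zero uniformly on bounded time intervals. Now the pair $\big(\pi\xi,\int_0^\cdot r(\pi\xi-\xi)\,ds\big)$ is a solution for the input

$$p+\sigma B+(\pi\xi-\xi)+\int_0^\cdot\big(b(\xi)-b(\pi\xi)\big)\,ds,$$

which tends to $p+\sigma B$. By (4), $\xi_t$ tends almost surely to the solution of (5) started at $p$. For bounded continuous $f$ on $\mathcal H$, it follows that

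$$\mu^r(f)=\int\mathbf E_pf(\xi_t)\,\mu^r(dp)=\int\mathbf E_pf(\xi_t)\,\mu_F(dp)+o(1)\longrightarrow\mu_F(R_tf).$$

The left side tends to $\mu_F(f)$. ∎

**5.2. A Harnack inequality.**

PROPOSITION 5.2. *There is $K$ such that, with $c_t=e^{-K(t+1/t)}$, for all $t>0$, $p\in\mathcal S$, and Borel $f:\mathcal S\to[0,1]$,*

$$c_t\,\mu_F(f)^2\le R_tf(p)\le\big(\mu_F(f)/c_t\big)^{1/2}.\tag{6}$$

*Proof.* Let $(P,Z)$ solve (5) from $p$, and fix $p'\in\mathcal S$. On $[0,t)$, let $(P',Z')$ be the solution for the input $p'+\sigma B$ and the drift

$$(s,v)\mapsto b(P_s)+\frac{P_s-v}{t-s}.$$

The difference $\Delta=P-P'$ has locally bounded variation, and $\langle\Delta,dZ-dZ'\rangle\le0$ by (1). Hence $d|\Delta|^2\le-2|\Delta|^2ds/(t-s)$. So $|\Delta_s|/(t-s)$ is nonincreasing and is at most $\sqrt2/t$. The adapted process

$$u_s=\sigma^{-1}\Big(b(P_s)-b(P'_s)+\frac{\Delta_s}{t-s}\Big)$$

therefore satisfies $\int_0^t|u_s|^2ds\le K(t+1/t)$.

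The process $P'$ solves (5) with $B$ replaced by $\tilde B=B+\int_0^\cdot u_s\,ds$, and $P'_{t-}=P_t$. By Girsanov's theorem, $\tilde B$ is a Brownian motion on $[0,t]$ under the density

$$L=\exp\Big(-\int_0^t\langle u_s,dB_s\rangle-\frac12\int_0^t|u_s|^2ds\Big),\qquad\text{and}\qquad\mathbf EL^2\le1/c_t.$$

The Cauchy–Schwarz inequality now gives

$$R_tf(p')=\mathbf E[Lf(P_t)]\le\big(R_tf(p)/c_t\big)^{1/2}.$$

By Proposition 5.1, integrating in $p'$ against $\mu_F$ gives the lower bound in (6). Squaring and integrating in $p$ gives the upper bound. ∎

**5.3. Ergodicity of the complete process.**

THEOREM 5.3. *The measure $\mu$ is invariant for $G_t$, and $\|\rho G_t-\mu\|_{TV}\le Ke^{-ct}$ for every law $\rho$ on $\mathcal X$. In particular, the stationary solution is unique in law and is obtained by taking $X_0$ of law $\mu$.*

*Proof.* Given the clock, the transition is a composition of kernels $R_s$ and $Q$. Each preserves $\mu$, by Proposition 5.1 and (J1).

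Let $F\to F'$ be an edge in (J3), and put $f=Q(\cdot,\mathcal S_{F'})$. Consider the event that the clock rings exactly once in $[0,1]$. By (6), for all $x\in\mathcal S_F$,

$$G_1(x,\mathcal S_{F'})\ge\lambda e^{-\lambda}\int_0^1R_sf(x)\,ds\ge\lambda e^{-\lambda}\mu_F(f)^2\int_0^1c_s\,ds>0.$$

The event that it does not ring gives $G_1(x,A)\ge e^{-\lambda}c_1\mu_F(A)^2$ for every Borel set $A$.

Fix a forest $F_*$ and let $N=|\mathfrak F|$. Following a path of fewer than $N$ edges to $F_*$ and then waiting there, we get $G_N(x,A)\ge c\,\mu_{F_*}(A)^2$ for all $x\in\mathcal X$. Hence

$$G_N(x,A)-G_N(x',A)=1-G_N(x,A^c)-G_N(x',A)\le1-c/2.$$

Thus $G_N$ contracts total variation distance by the factor $1-c/2$. ∎

## 6. Stochastic approximation.

**6.1. The numerical scheme.** At a state $(F,P)$, draw $\omega$ with law $P^{\otimes k}$, and let $C_i$ be the number of occurrences of $i$ in $\omega$. The drift is estimated by $Y=\Sigma^Fy$, where

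$$y_i=-C_i\,g(\omega)/P_i\quad\text{if }P_i>0,\qquad y_i=0\quad\text{otherwise}.$$

We have $\mathbf EC_i=kP_i$ and $C_i^2\le kC_i$. Moreover $\mathbf Ey_i=-\partial_i\mathcal E_{err}(P)$ when $P_i>0$. Writing $P_{\min}=\min_{i\in F}P_i$, we get

$$\mathbf E|Y|\le K,\qquad\text{and, if }P_{\min}>0,\qquad\mathbf EY=b_F(P),\quad\mathbf E|Y|^2\le K/P_{\min}.\tag{7}$$

Take deterministic steps $\alpha_n>0$ with $\tau_n=\alpha_1+\dots+\alpha_n\to\infty$, and put $\tau_0=0$. The algorithm is the right continuous step process $\bar X=(\bar{\mathcal F},\bar{\mathbb P})$ with two kinds of updates.

- At a ring, $\bar X(\nu_j)=J(\bar X(\nu_j-),U_j)$.
- At time $\tau_n$, draw a fresh estimate $Y_n$ at $(F,P)=\bar X(\tau_n-)$ and set

$$\bar{\mathbb P}(\tau_n)=\pi_F(P+\alpha_nY_n+\zeta_n),\qquad\zeta_n=\sigma\Sigma^F(W_{\tau_n}-W_{\tau_{n-1}}).\tag{8}$$

Almost surely no ring falls on a time $\tau_n$. Let $\bar Z(t)$ be the sum of the corrections made by the projection in (8) up to time $t$, and put

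$$\bar X^n(t)=\bar X(\tau_n+t),\qquad\bar Z^n(t)=\bar Z(\tau_n+t)-\bar Z(\tau_n).$$

These are the interpolations of [5, Definition 7.1], with the noise and drift projected on $H_F$ as in equations (4) and (13) of that paper.

THEOREM 6.1 (Gadat [5, Theorem 7.2]). *Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For every initial law, $\bar X(\tau_n)$ converges in law to $\mu$. Moreover, $(\bar X^n,\bar Z^n)$ converges in law, in the Skorokhod space on $[0,\infty)$, to the unique stationary solution $(X,Z)$.*

The statement in [5] names the equation without jumps, while its proof identifies the limit as the jump diffusion. Both cases are included here, by the observation following Proposition 3.1. The condition $\sum\alpha_n^2<\infty$ of [5] is not needed.

We first bound the error made in estimating the drift, then compare paths on a finite interval, and finally let the interval grow.

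**6.2. The accumulated gradient error.** Put

$$M(t)=\sum_{\tau_n\le t}\alpha_n\big(Y_n-b(\bar X(\tau_n-))\big),$$

where sums over steps start at $n=1$.

LEMMA 6.2. *If all steps are at most $a\le1$, then $\mathbf E\|M\|_T\le K_Ta^{1/4}$ for every initial law.*

*Proof.* For $v\in\mathcal H_F$, put $z=\pi v-v$. For each $i\in F$ we have $|z_i|\ge v_i^-:=\max(-v_i,0)$. So (1) and (2) give $\langle\pi v,z\rangle=\min_jz_j\le-v_i^-/d$. Expanding $|v|^2=|\pi v-z|^2$ yields

$$|\pi v|^2\le|v|^2-2v_i^-/d.\tag{9}$$

Let $\mathbf E_n$ denote expectation given the initial state, the clock, the marks, and the samples and Brownian increments of the first $n-1$ steps. These determine $(F,P)=\bar X(\tau_n-)$. Choose $i\in F$ with $P_i=P_{\min}$, and let $\chi_n$ be the indicator of $\{P_i<\sqrt{\alpha_n}\}$.

If $\chi_n=1$, then $d\ge2$, so the $i$th coordinate of $\zeta_n$ is a centered Gaussian variable of variance at least $\sigma^2\alpha_n/2$. It is below $-2\sqrt{\alpha_n}$ with probability at least $c$. Hence $\mathbf E_n(P+\zeta_n)_i^-\ge c\sqrt{\alpha_n}\,\chi_n$. The function $|\pi(\cdot)|^2$ is 2-Lipschitz, so (7), (8), and (9) give

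$$\mathbf E_n|\bar{\mathbb P}(\tau_n)|^2\le\mathbf E_n|\pi(P+\zeta_n)|^2+K\alpha_n\le|P|^2+K\alpha_n-c\sqrt{\alpha_n}\,\chi_n.$$

Now $P=\bar{\mathbb P}(\tau_{n-1})$ unless the clock rings between the two steps, which has probability at most $\lambda\alpha_n$. The squared norm of a probability vector lies in $[0,1]$. Taking expectations and telescoping, we get $\sum_{\tau_n\le T}\sqrt{\alpha_n}\,\mathbf E\chi_n\le K_T$.

By (7), the terms of $M$ with $\chi_n=1$ therefore contribute at most

$$K\sum_{\tau_n\le T}\alpha_n\mathbf E\chi_n\le K_T\sqrt a$$

to $\mathbf E\|M\|_T$. By (7) again, the terms with $\chi_n=0$ form a martingale whose second moment is at most

$$K\sum_{\tau_n\le T}\alpha_n^{3/2}\le K_T\sqrt a.$$

Doob's inequality completes the proof. ∎

**6.3. Convergence on finite intervals.**

PROPOSITION 6.3. *Consider a sequence of runs $(\bar X,\bar Z)$ of the algorithm, driven by the same Brownian motion, clock, and marks as $(X,Z)$. Suppose that their largest steps tend to zero, and that their initial states are independent of the driving noise and tend almost surely to $X_0$. Then $(\bar X,\bar Z)\to(X,Z)$ uniformly on each $[0,T]$, in probability.*

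*Proof.* By Lemma 6.2 and the subsequence criterion for convergence in probability, we may assume that $\|M\|_T\to0$ almost surely. Given the clock and $X_{\nu_{j-1}}$, the upper bound in (6) shows that the law of $X_{\nu_j-}$ is absolutely continuous with respect to $\mu$. By (J2), almost surely $J(\cdot,U_j)$ is continuous at $X_{\nu_j-}$ for every $j\ge1$. We fix such an outcome and argue by induction over the finitely many rings in $[0,T]$.

Suppose that $\bar X(\nu_j)\to X_{\nu_j}=(F,p)$ and $\bar Z(\nu_j)\to Z_{\nu_j}$, as holds for $j=0$. Eventually the run has forest $F$ on $I=[\nu_j,\nu_{j+1})\cap[0,T]$. By (8), the pair $(\bar{\mathbb P},\bar Z-\bar Z(\nu_j))$ is then a solution on $I$, with drift $b_F$, for the input

$$\bar{\mathbb P}(\nu_j)+\sigma\Sigma^F(W_{[t]}-W_{[\nu_j]})+M(t)-M(\nu_j)+e(t).$$

Here $[t]$ is the last $\tau_n$ not exceeding $t$, and

$$e(t)=\sum_{\nu_j<\tau_n\le t}\alpha_nb_F(\bar{\mathbb P}(\tau_n-))-\int_{\nu_j}^tb_F(\bar{\mathbb P}(s))\,ds.$$

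Only the two incomplete grid intervals contribute to $e(t)$, so $|e(t)|$ is at most $2\sup|b_F|$ times the largest step. The input thus tends uniformly to $p+\sigma\Sigma^F(W_t-W_{\nu_j})$.

By (4), $(\bar X,\bar Z)\to(X,Z)$ uniformly on $I$. If $\nu_{j+1}\le T$, the left limits at $\nu_{j+1}$ converge as well. The continuity of $J(\cdot,U_{j+1})$ then gives the induction hypothesis for $j+1$. ∎

**6.4. Proof of Theorem 6.1.** The pair $(\bar X^n,\bar Z^n)$ is a run of the algorithm from $\bar X(\tau_n)$, with fresh noise and with largest step $\sup_{m>n}\alpha_m\to0$. Suppose that $\bar X(\tau_n)$ converges in law to some $\rho$ along a subsequence. By Skorokhod's representation theorem, we may realize these initial states so that they converge almost surely. Proposition 6.3 then applies to these runs, with $X_0$ of law $\rho$. Locally uniform convergence implies convergence in the Skorokhod space, so it remains only to prove that $\bar X(\tau_n)$ converges in law to $\mu$.

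Since $\mathcal X$ is compact, it suffices to identify an arbitrary subsequential limit law $\rho$. Fix $T>0$. For large $n$ in the subsequence, let $n'$ be the last index with $\tau_{n'}\le\tau_n-T$. Then $n'\to\infty$ and $\tau_n-\tau_{n'}\to T$. Along a further subsequence, $\bar X(\tau_{n'})$ has a limit law $\rho'$.

Apply the first paragraph to the runs $\bar X^{n'}$. We have $\bar X(\tau_n)=\bar X^{n'}(\tau_n-\tau_{n'})$, and $X$ is almost surely continuous at $T$. Hence $\rho=\rho'G_T$. Theorem 5.3 gives

$$\|\rho-\mu\|_{TV}\le Ke^{-cT}.$$

Since $T$ is arbitrary, $\rho=\mu$. ∎

## 7. Conclusion.

Between jumps, the algorithm solves the limiting reflected equation for an input that is uniformly close to the Brownian one. This gives convergence of the state and of the reflection term together, and ergodicity removes the dependence on the initial law. The argument applies unchanged to any other set of moves satisfying (J1)–(J3) and to any gradient estimator satisfying (7). It gives no rate of convergence for the algorithm with jumps; a rate would require a quantitative form of (J2).
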